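\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\hg}{\widehat{g}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Mollifiers for Christoffel-Darboux Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mollified Christoffel-Darboux kernels of degree $d$ recover the density of a measure from its moments when the support is unknown. We ask which mollifier does this best, and how narrow it can be.

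We prove three results. (i) On every real algebraic variety, explicit nonnegative mollifiers with local support recover $\mathscr C^2$ densities at smooth points with error $O(d^{-2})$. No mollifier does better, even a signed one, and neither does any estimator that is monotone in the moment matrix. (ii) On the sphere and the ball of dimension $m$ we find the minimax error as a function of the radius $\epsilon$ of the mollifier. There is a transition at $\epsilon=(\log d)/d$. Below it the error has order $(\epsilon d)^{m/2}e^{-2\epsilon d}$. In the critical window it is $(\log d)/d^2$ times a constant that descends a staircase of Laguerre zeros. Above it the error is $d^{-2}$ times a constant given by a Bessel zero and an elliptic integral. (iii) Dilates of one compactly supported mollifier never reach the optimal rate. They can attain $\psi(\log d)^2/d^2$ if and only if $1/\psi$ is integrable at infinity.
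\end{abstract}

\section{Introduction}

Let $\mu$ be a measure with compact support $X$ in a real algebraic variety, and let $f$ be its density with respect to a reference measure $\lambda$. The \emph{Christoffel-Darboux (CD) polynomial}, obtained by inverting the moment matrix of $\mu$, is a standard tool for reading off $X$ and $f$ from moments \cite{LPP}. Its asymptotics mix $f$ with the equilibrium measure of $X$, which is seldom known. Lasserre \cite{Lasserre} removed this factor by averaging over a small cube instead of evaluating at a point. Bentancur, Henrion and Velasco \cite{BHV} extended the construction to varieties and to general mollifiers. If $\phi$ is concentrated near $x$ and $V_d$ denotes the polynomials of degree at most $d$, their \emph{mollified Christoffel-Darboux (MCD) kernel} estimates $1/f(x)$ by
\begin{equation}\label{eq:estimator}
\hg_{d,\phi}(\mu):=\frac{1}{\|\phi\|^2_{\mathscr L^2(\lambda)}}\ \max_{0\ne p\in V_d}\frac{\left(\int\phi p\,d\lambda\right)^2}{\int p^2\,d\mu}.
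\end{equation}
To our knowledge the best convergence rates for this estimator are those of \cite[Theorems 4 and 5]{BHV}:
\begin{itemize}
\item $O(d^{-2k/(k+1)})$ on Lipschitz domains of $\R^n$, for $\mathscr C^2$ densities of Sobolev regularity $k>n/2$, using dilates of a smooth bump.
\item $O(d^{-4/3})$ for $\mathscr C^2$ densities and $O(d^{-2/3})$ for Lipschitz densities that are positive on the whole sphere, using algebraic mollifiers.
\end{itemize}
It is suggested in \cite[Remark 3]{BHV} that signed mollifiers might converge faster.

In these results the shape of the mollifier is chosen in advance. We ask \emph{which mollifier is best, and how narrow it can be}. The width matters because it is the distance from the unknown boundary of $X$, or from a jump of $f$, at which the estimate can be trusted. Our answer has three parts.
\begin{enumerate}
\item The optimal rate is $d^{-2}$ on every variety (Theorem~\ref{thm:variety}). It is attained by explicit nonnegative mollifiers with local support, with regularity assumed only near $x$. Signed mollifiers cannot improve it.

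\item On the sphere and the ball of dimension $m$ we determine the minimax error of mollifiers of radius $\epsilon=t/d$. This is our main result (Theorem~\ref{thm:main}). Put $\nu=m/2-1$ and let $\Lambda$ bound the second-order variation of $1/f$. The minimax error is
\[
\begin{array}{ll}
\asymp\ t^{m/2}e^{-2t} & \text{if }\ 1\ll t\le \log d+\frac\nu2\log\log d,\\[6pt]
\sim\ \Lambda\rho_k\,\dfrac{\log d}{d^2} & \text{if }\ t=\log d+(\frac\nu2+\beta)\log\log d,\quad k-1<\beta<k,\quad k=1,2,\dots,\\[10pt]
\sim\ \dfrac{\Lambda j_\nu^2}{b^2d^2} & \text{if }\ t=a\log d,\quad a>1,\quad\displaystyle\int_b^1\sqrt{\frac{s^2-b^2}{1-s^2}}\,ds=\frac1a .
\end{array}
\]
Here $\rho_k$ is the smallest zero of the Laguerre polynomial $L_k^{(\nu)}$ and $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. The lower bounds hold for every estimator that is monotone in the moment matrix, so MCD kernels are asymptotically minimax in this much larger class. The first lower bound holds for all estimators.

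\item The dilation families of \cite{Lasserre,BHV} are never optimal. An integral test describes exactly which rates they can attain (Theorem~\ref{thm:dilates}). Even $(\log d)^2/d^2$ is out of their reach.
\end{enumerate}

Several ingredients have classical counterparts. Saturation at $d^{-2}$ is Korovkin's phenomenon for positive linear operators \cite{Korovkin}. The constant $j_\nu^2$, which is our limiting case $a=\infty$, is familiar from extreme Toeplitz eigenvalues \cite{KMS} and optimal positive kernels \cite{NS}; see \cite{GKV} for recent work on such kernels. Our first two families of mollifiers are built on Dolph's Chebyshev window \cite{Dolph}, as are the needle polynomials of \cite{KL}. The sizes $t^{i+m/2}e^{-2t}$, $i=0,1,\dots$, and elliptic integrals occur in the asymptotics of prolate spheroidal eigenvalues \cite{Fuchs,Slepian64,Slepian65}, and the staircase resembles the birth of a cut in random matrix theory \cite{Eynard}. The integral test rests on Ingham's theorem \cite{Ingham}. Paley-Wiener limits of polynomial spaces \cite{KL,Huang} describe the scale $\epsilon=t/d$ for fixed $t$, but they do not see the exponentially small terms that decide our problem. We have not found the trade-off in part (2) elsewhere, even in one variable.

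Section~\ref{sec:monotone} introduces monotone estimators and two basic inequalities. Section~\ref{sec:variety} treats general varieties, Section~\ref{sec:sharp} the sphere and the ball, and Section~\ref{sec:dilates} dilation families. Appendix~\ref{sec:entire} proves the facts about entire functions of one variable that we use.

\section{Mollified kernels as monotone estimators}\label{sec:monotone}

Let $\calZ\subseteq\R^n$ be a real algebraic variety with a locally finite reference measure $\lambda$, and let $V_d$ be the space of restrictions to $\calZ$ of real polynomials of degree at most $d$. The measures $\mu$ we consider are finite and, as in \cite{BHV}, have compact Zariski dense support. The moment matrix $M_d(\mu)$, that is, the quadratic form $p\mapsto\int p^2d\mu$ on $V_d$, is then positive definite. We write $g:=1/f$, and $\mathscr B(x,r)$ is a Euclidean ball. The letters $c,C$ denote positive constants that do not depend on $d$ or $\epsilon$ and may change from line to line.

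By a \emph{mollifier} we mean any nonzero compactly supported $\phi\in\mathscr L^2(\lambda)$. It may change sign, and its normalization plays no role in \eqref{eq:estimator}. When $\phi$ is supported in $X$, the support locator and the density estimator kernels of \cite{BHV} both give \eqref{eq:estimator}.

\begin{definition}
An estimator of degree $d$ is a function $\hg(\mu)\ge0$ that depends only on $M_d(\mu)$. Its relative error at $x$ is $\err(\hg,\mu):=|f(x)\hg(\mu)-1|$. It is monotone if for all $c>0$
\[
M_d(\mu)\succeq c\,M_d(\mu')\quad\Longrightarrow\quad c\,\hg(\mu)\le\hg(\mu').
\]
\end{definition}

A monotone estimator satisfies $\hg(c\mu)=\hg(\mu)/c$, so in bounding its error we may assume $f(x)=1$.

\begin{example}
Every positive multiple of $\hg_{d,\phi}$ is monotone, and so is every positive multiple of the classical CD polynomial at $x$. So is $1/\int\sigma\,d\mu$ for any nonzero sum $\sigma$ of squares of elements of $V_d$, which covers smoothing by Fej\'er and Jackson kernels. Sums, maxima and minima of monotone estimators are monotone.
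\end{example}

The first identity below is the splitting into approximation and projection errors from \cite{Lasserre,BHV}. We use it with a mollifier that is the restriction of a polynomial.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item Suppose that $\mu=f\lambda$ on a compact set $B\ni x$, that $g$ is bounded on $B$ and that $f(x)=1$. If $\phi$ vanishes off $B$ and $\|\phi\|_{\mathscr L^2(\lambda)}=1$, then
\begin{equation}\label{eq:split}
\hg_{d,\phi}(\mu)=\int_B\phi^2g\,d\lambda-\min_{q\in V_d}\int(\phi g-q)^2d\mu ,
\end{equation}
where $\phi g:=0$ off $B$. If moreover $\phi=p\mathbf 1_B$ with $p\in V_{d-1}$, then for every affine function $l$
\begin{equation}\label{eq:upper}
\err(\hg_{d,\phi},\mu)\le\Big|\int_Bp^2(g-1)\,d\lambda\Big|+\int_Bp^2(g-l)^2f\,d\lambda+\int_{\calZ\setminus B}p^2l^2\,d\mu .
\end{equation}
\item Suppose that a monotone estimator has error at most $r<1$ on two measures $\mu_+,\mu_-$ whose densities equal $1$ at $x$. Then some nonzero $p\in V_d$ satisfies
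\begin{equation}\label{eq:lower}
(1-r)\int p^2d\mu_+\le(1+r)\int p^2d\mu_- .
\end{equation}
If the estimator is $\hg_{d,\phi}$, one can take for $p$ a maximizer in \eqref{eq:estimator} for $\mu_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Since $\int\phi q\,d\lambda=\int(\phi g)q\,d\mu$, the number $\hg_{d,\phi}(\mu)$ is the squared norm of the projection of $\phi g$ on $V_d\subseteq\mathscr L^2(\mu)$. This is \eqref{eq:split}. Taking $q=pl$ gives \eqref{eq:upper}.

$(2)$ Let $p$ minimize $\int p^2d\mu_+/\int p^2d\mu_-$ and let $c$ be the minimum. Then $M_d(\mu_+)\succeq cM_d(\mu_-)$, so $c(1-r)\le c\,\hg(\mu_+)\le\hg(\mu_-)\le1+r$. If instead $p$ is a maximizer in \eqref{eq:estimator} for $\mu_+$, testing \eqref{eq:estimator} for $\mu_-$ with $p$ gives $\hg(\mu_-)\int p^2d\mu_-\ge\hg(\mu_+)\int p^2d\mu_+$, which again implies \eqref{eq:lower}.
\end{proof}

\section{The optimal rate on varieties}\label{sec:variety}

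{\bf Assumptions.} In this section $\calZ$ has dimension $m\ge1$ and $\lambda$ is its $m$-dimensional Hausdorff measure. The set $K\subseteq\calZ$ is compact, and $\calZ$ is a smooth $m$-dimensional manifold near $K$. The support of $\mu$ has diameter at most $R$, and $\mu$ has a positive continuous density $f$ in a neighborhood of $K$. Elsewhere $\mu$ is arbitrary, and it may have a singular part.

\medskip
For large $d$ put $j:=\lfloor(d-1)/(2m+6)\rfloor$ and $\delta:=(m+2)(\log d)/j$. Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For $x\in K$ write $|y-x|=R\sin\vartheta$ with $0\le\vartheta\le\pi/2$, and define
\begin{equation}\label{eq:explicit}
p_x(y):=\left(\frac{\sin j\vartheta}{j\sin\vartheta}\right)^{2m+4}\left(\frac{\mathsf T_j(\cos\vartheta/\cos\delta)}{\mathsf T_j(1/\cos\delta)}\right)^2,\qquad \phi_x:=p_x\mathbf 1_{\mathscr B(x,R\sin\delta)} .
\end{equation}
These mollifiers are nonnegative and have radius $O((\log d)/d)$. The only information about $\mu$ that they use is $R$.

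\begin{theorem}[Optimal rate and saturation]\label{thm:variety}
The following statements hold.
\begin{enumerate}
\item If $f$ is $\mathscr C^2$ near $K$, then $\hg_{d,\phi_x}(\mu)=1/f(x)+O(d^{-2})$ uniformly for $x\in K$. If $f$ is Lipschitz near $K$, the error is $O(d^{-1})$.
\item If $\lambda(K)>0$, there is $c>0$ with the following property. For every $d$ there is a point $x\in K$ at which every monotone estimator of degree $d$ has error at least $cd^{-2}$ on $\mu$ or on $(1+|y-x|^2)\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)$ The function $p_x$ is an even polynomial in $\cos\vartheta$ of degree at most $d-1$. Since $\cos^2\vartheta=1-|y-x|^2/R^2$, it belongs to $V_{d-1}$. Let $B:=\calZ\cap\mathscr B(x,R\sin\delta)$. The second factor in \eqref{eq:explicit} lies in $[0,1]$, and $\mathsf T_j(1/\cos\delta)\ge e^{j\delta}/2$. Hence
\[
0\le p_x(y)\le C(1+d|y-x|)^{-2m-4}\ \text{ on }B,\qquad 0\le p_x\le4d^{-2m-4}\ \text{ on }X\setminus B .
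\]
As a trigonometric polynomial in $\vartheta$, $p_x$ attains its maximum $1$ at $\vartheta=0$. By Bernstein's inequality $p_x\ge1/2$ for $\vartheta\le1/(2d)$. Therefore
\[
\int_Bp_x^2\,d\lambda\asymp d^{-m},\qquad\int_B|y-x|^ip_x^2\,d\lambda=O(d^{-m-i})\quad(i=1,2).
\]
Write $\calZ$ near $x$ as a graph over its tangent space, and rescale the tangent variable $v$ along rays so that $|v|=|y-x|$. Then $y=x+v+O(|v|^2)$ and $d\lambda=(1+O(|v|))\,dv$, uniformly for $x\in K$. Since $\phi_x$ is even in $v$, we get $\int_B(y-x)p_x^2\,d\lambda=O(d^{-m-2})$.

Normalize $f(x)=1$. In the $\mathscr C^2$ case choose an affine $l$ with $|g-l|\le C|y-x|^2$ on $B$. After division by $\int_Bp_x^2\,d\lambda$, each term of \eqref{eq:upper} is $O(d^{-2})$. In the Lipschitz case take $l=1$.

$(2)$ Let $K_d$ be the classical CD polynomial of $\mu$. It satisfies $p^2\le K_d\int p^2d\mu$ for $p\in V_d$, and $\int K_d\,d\mu=\dim V_d\le Cd^m$. By Fubini's theorem, for small $\eta>0$,
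\[
\int_K\int_{\mathscr B(x,\eta/d)}K_d\,d\mu\,d\lambda(x)\le C\eta^m .
\]
Fix $\eta$ so small that for every $d$ the inner integral is at most $1/2$ at some $x\in K$. For this $x$ and every $p\in V_d$, at least half of the mass of $p^2\mu$ lies outside $\mathscr B(x,\eta/d)$. Thus $\int(1+|y-x|^2)p^2d\mu\ge(1+\eta^2/(2d^2))\int p^2d\mu$, and \eqref{eq:lower} gives the claim.
\end{proof}

\begin{remark}
Part $(2)$ applies to polynomial densities, so neither more smoothness nor signed mollifiers improve the rate of \eqref{eq:estimator}. The obstruction is monotonicity. Linear smoothing by signed polynomial kernels is not monotone and is not subject to it.
\end{remark}

\section{Sharp estimates on the sphere and the ball}\label{sec:sharp}

We now look for the best mollifier of a given radius. We describe the setting, construct mollifiers, prove matching lower bounds, and collect the results in Theorem~\ref{thm:main}.

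\subsection{Setting}

\begin{assumption}
Let $m\ge1$. The triple $(Y,x,\lambda)$ is one of the following:
\begin{enumerate}
\item the unit sphere of $\R^{m+1}$, the point $(1,0,\dots,0)$ and surface measure;
\item the closed unit ball of $\R^m$, the origin and Lebesgue measure.
\end{enumerate}
\end{assumption}

After scaling, the second case describes a measure on $\R^m$ whose support is only known to lie within a given distance of $x$. Write $\sinc z:=(\sin z)/z$. For $v\in\R^m$ put
\[
E(v):=(\cos|v|,\ v\sinc|v|),\quad\Theta:=\pi\quad\text{(sphere)},\qquad E(v):=v\sinc|v|,\quad\Theta:=\pi/2\quad\text{(ball)}.
\]
On $\{|v|<\Theta\}$ the map $E$ parametrizes $Y$ up to a null set. Its Jacobian $\calJ$ is radial, at most $1$, bounded below for $|v|\le1$, and tends to $1$ at the origin. Define $\theta(E(v)):=|v|$ for $|v|\le\Theta$. Thus $\theta(y)$ is the geodesic distance to $x$ on the sphere and $\arcsin|y|$ on the ball. Functions of $\theta$ are called \emph{radial}, and $B:=\{\theta\le\epsilon\}$.

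The \emph{spectrum} of a function on $\R^m$ is the support of its Fourier transform.

\begin{lemma}\label{lem:chart}
The following statements hold.
\begin{enumerate}
\item Every even $2\Theta$-periodic real trigonometric polynomial in $\theta$ with frequencies in $[-d,d]$ belongs to $V_d$.
\item If $p\in V_d$, then $p\circ E$ is bounded on $\R^m$ and has spectrum in $\{|\xi|\le d\}$.
\item We have $\sup_Y|q|\le Cd^{2m}\int_Y|q|\,d\lambda$ for $q\in V_{2d}$, and $\sup_{\theta\le1}p^2\le Cd^m\int_Yp^2d\lambda$ for $p\in V_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ On the sphere $\cos\theta$ is a coordinate, and on the ball $\cos2\theta=1-2|y|^2$.

$(2)$ For $z\in\C^m$ one has $|\im\sqrt{z_1^2+\dots+z_m^2}|\le|\im z|$. By the Paley-Wiener-Schwartz theorem each component of $E$ has spectrum in the unit ball. Spectra add under multiplication.

$(3)$ By the Markov and Bernstein inequalities, $|q|$ is at least half its maximum within distance $cd^{-2}$ of a maximum point. This gives the first bound. The second is the usual interior bound for the CD polynomial. On the sphere that polynomial is constant. On the ball one compares with tensor Legendre polynomials on a small cube around the point.
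\end{proof}

\begin{definition}
Fix $\Lambda>0$ and $\Gamma\ge2$, and let $0<\epsilon\le\min\{1,(2\Lambda)^{-1/2}\}$. The class $\calF(\epsilon)$ consists of the measures $f\lambda$ on $Y$ with $f>0$ on $B$ and $0\le f\le\Gamma f(x)$ on $Y$, such that
\[
\Big|\frac{f(x)}{f(y)}-1-\langle w,y-x\rangle\Big|\le\Lambda\,\theta(y)^2\qquad(y\in B)
\]
for some vector $w$ tangent to $Y$ at $x$ with $|w|\le\Gamma$. We denote by
\[
R^{\rm all}\le R^{\rm mon}\le R^{\rm mol}\le R^{+}
\]
the infimum of $\sup_{\mu\in\calF(\epsilon)}\err(\hg,\mu)$ over four classes of estimators of degree $d$. They are, in order: all estimators; monotone estimators; the estimators $\hg_{d,\phi}$ with $\phi$ radial and supported in $B$; and the latter with $\phi\ge0$.
\end{definition}

Outside $B$ the density may vanish or jump. So $\epsilon$ is both the radius of the mollifier and the distance from $x$ to a possible boundary.

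Let $\nu$, $\rho_k$ and $j_\nu$ be as in the Introduction. Consider the quotient
\begin{equation}\label{eq:quotient}
\int_{\R^m}|u|^2\Phi(u)^2du\Big/\int_{\R^m}\Phi(u)^2du
\end{equation}
for real $0\ne\Phi\in\mathscr L^2(\R^m)$ with spectrum in $\{|\xi|\le b\}$. It is the Dirichlet quotient of the Fourier transform of $\Phi$. Its minimum is therefore $j_\nu^2/b^2$, and it is attained by a radial function. We write $\gamma/b^2$ for the infimum over nonnegative radial $\Phi$. Squares of radial Schwartz functions show that $\gamma<\infty$. Also $\gamma>j_\nu^2$, because the first Dirichlet eigenvalue is simple and isolated, and the minimizer for $b=1$, namely $|u|^{-\nu}J_\nu(|u|)/(j_\nu^2-|u|^2)$, changes sign. Finally put
\[
H(b):=\int_b^1\sqrt{\frac{s^2-b^2}{1-s^2}}\,ds\qquad(0\le b\le1).
\]
This function decreases strictly and continuously from $H(0)=1$ to $H(1)=0$.

We let $\epsilon$ depend on $d$, assume that $t:=\epsilon d\to\infty$, and distinguish three regimes.
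\begin{itemize}
\item[(A)] $t\le\log d+\frac\nu2\log\log d$. Then $e^{2t}\le Cd^2t^\nu$.
\item[(B)] $t=\log d+(\frac\nu2+\beta+o(1))\log\log d$, where $k-1<\beta<k$ for an integer $k\ge1$. Then $e^{2t}=d^2t^{\nu+2\beta+o(1)}$.
\item[(C)] $t/\log d\to a\in(1,\infty]$. We define $b\in(0,1]$ by $H(b)=1/a$.
\end{itemize}

\subsection{Construction of mollifiers}

Our mollifiers come from entire functions of one variable that are small outside $[-1,1]$.

\begin{lemma}[From windows to mollifiers]\label{lem:window}
Suppose $\epsilon\to0$. Let $W=W_d$ be an even entire function of exponential type at most $(d-1)\epsilon$, real on $\R$, with $|W(s)|\le\kappa|s|^{-m-1}$ for real $|s|\ge1$. Put $A_i:=\int_0^1W(s)^2s^{i+m-1}ds$, and assume that $\kappa=\kappa_d$ satisfies $\kappa^2=o(A_2)$. Then
\[
R^{\rm mol}\le(\Lambda+o(1))\,\epsilon^2\frac{A_2}{A_0}+C\frac{\kappa^2}{A_0}.
\]
If $W\ge0$ on $\R$, the same bound holds for $R^+$.
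\end{lemma}

\begin{proof}
Put $p:=\sum_{i\in\mathbb Z}W((\theta+2\Theta i)/\epsilon)$ and $\phi:=p\mathbf 1_B$. By Poisson summation and Lemma~\ref{lem:chart}(1), $p\in V_{d-1}$. Take $\mu\in\calF(\epsilon)$ with $f(x)=1$ and apply \eqref{eq:upper} with $l=1+\langle w,y-x\rangle$. By symmetry $\int_Bp^2(l-1)\,d\lambda=0$, so
\begin{equation}\label{eq:rayleigh}
\err(\hg_{d,\phi},\mu)\le\frac{\Lambda(1+\Gamma\Lambda\epsilon^2)\int_B\theta^2p^2d\lambda+\Gamma(1+\Gamma)^2\int_{Y\setminus B}p^2d\lambda}{\int_Bp^2d\lambda}.
\end{equation}
For $0\le\theta\le\Theta$ we have $p=W(\theta/\epsilon)+O(\kappa\epsilon^{m+1})$. Hence $\int_B\theta^ip^2d\lambda\sim|S^{m-1}|\,\epsilon^{m+i}A_i$ for $i=0,2$, and $\int_{Y\setminus B}p^2d\lambda\le C\kappa^2\epsilon^m$. Substituting in \eqref{eq:rayleigh} proves the bound. If $W\ge0$ then $\phi\ge0$.
\end{proof}

\begin{lemma}[Upper bounds]\label{lem:upper}
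In regime (A), $R^+\le Ct^{m/2}e^{-2t}$. In regime (B), $R^{\rm mol}\le(\Lambda\rho_k+o(1))\,t/d^2$. In regime (C), $R^{\rm mol}\le(\Lambda j_\nu^2+o(1))/(bd)^2$ and $R^+\le(\Lambda\gamma+o(1))/(bd)^2$.
\end{lemma}

\begin{proof}
Let $N$ be a large fixed even integer, and put $T:=(d-1)\epsilon-N=t+O(1)$.

\medskip\noindent\emph{Step 1: Regimes (A) and (B).} In regime (A) set $k:=1$. Let $\omega(s):=L_k^{(\nu)}(s)/(s-\rho_k)$, with the sign chosen so that $\omega(0)>0$, and put
\[
W(z):=2e^{-T}\omega(Tz^2)\Big(1+\cosh\big(T\sqrt{1-z^2}\big)\Big)\sinc^Nz .
\]
This function has type $T+N$, and we may take $\kappa=CT^{k-1}e^{-T}$. For $0\le v\le\sqrt T$ the function $W(v/\sqrt T)$ is bounded in modulus by $4|\omega(v^2)|e^{-v^2/2}$, and it converges pointwise to $\omega(v^2)e^{-v^2/2}$. Hence
\[
A_i\sim\tfrac12T^{-(m+i)/2}\int_0^\infty s^{i/2}\omega(s)^2s^\nu e^{-s}ds .
\]
Since $(s-\rho_k)\omega^2=\pm L_k^{(\nu)}\omega$ and $\deg\omega<k$, orthogonality gives $A_2/A_0\sim\rho_k/T$. Lemma~\ref{lem:window} bounds the error by
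\[
(\Lambda\rho_k+o(1))\,\frac t{d^2}+Ct^{2k-2+m/2}e^{-2t}.
\]
In regime (A) we have $W\ge0$, and the first term is at most a constant times the second. In regime (B) the second term is $t^{2k-1-2\beta+o(1)}d^{-2}$, which is $o(t/d^2)$ because $\beta>k-1$.

\medskip\noindent\emph{Step 2: Regime (C).} Both $R^{\rm mol}$ and $R^+$ are nonincreasing in $\epsilon$, and $b\to1$ as $a\to\infty$. So we may assume $a<\infty$. Fix $0<b_0<b_1<b$. Let $\Phi$ be a real radial function with spectrum in $\{|\xi|\le b_0\}$, with $\sup|\Phi|=1$, for which \eqref{eq:quotient} is finite. Its restriction $\Phi_0$ to a line through the origin is even and entire, and $|\Phi_0(z)|\le e^{b_0|\im z|}$.

We claim that there is an even entire function $G$, real on $\R$, with
\begin{equation}\label{eq:G}
|G(z)|\le C(1+|z|^2)^2e^{TU_{b_1}(z)}\ \text{ on }\C,\qquad G(s)=\Phi_0(Ts)e^{-Ts^2}+O(e^{-cT})\ \text{ on }[-1,1],
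\end{equation}
and with $G\ge0$ on $\R$ if $\Phi\ge0$. Here $U_{b_1}$ is the function \eqref{eq:U}. Write $Q^*(z):=\overline{Q(\bar z)}$. In general, apply Lemma~\ref{lem:dbar} to $\Phi_0$ and let $G$ be the even part of $(Q+Q^*)/2$. If $\Phi\ge0$, we use the Fej\'er-Riesz-Akhiezer theorem \cite[Section 7.5]{Boas}: an entire function of type at most $b_0$ that is bounded and nonnegative on $\R$ equals $\Psi\Psi^*$ for some $\Psi$ of type at most $b_0/2$. Factor $\Phi_0$ in this way, apply Lemma~\ref{lem:dbar} to $\Psi(2z)$ with $T/2$ in place of $T$, and let $G$ be the even part of $QQ^*$. This proves the claim.

Put $W:=G\sinc^N$. By \eqref{eq:G} it has type at most $T+N$, and we may take $\kappa=Ce^{-TH(b_1)}$. By dominated convergence $T^{m+i}A_i\to\int_0^\infty\Phi_0(r)^2r^{i+m-1}dr$ for $i=0,2$. So $d^2\epsilon^2A_2/A_0$ converges to \eqref{eq:quotient}. Moreover $\kappa^2/A_0=d^{-2aH(b_1)+o(1)}=o(d^{-2})$, since $H(b_1)>1/a$. Apply Lemma~\ref{lem:window}, minimize over $\Phi$, and let $b_0\to b$.
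\end{proof}

\subsection{Lower bounds}

The three lower bounds are proved by restricting polynomials to lines. Suppose that $t=O(\log d)$. Let $F$ have spectrum in $\{|\xi|\le\sigma\}$, where $\sigma\in\{1,2\}$, and let $|F|\le Cd^m$ on $\R^m$. For $u\in\R^m$ and a unit vector $e$ put
\[
P_{u,e}(z):=F(u+tze)\sinc^{m+5}z,\qquad I_{u,e}:=\int_{|s|>1}|P_{u,e}(s)|\,ds .
\]
Then $P_{u,e}$ is integrable on $\R$ and has type at most $T:=\sigma t+m+5$, so Lemma~\ref{lem:cauchy} applies to it. Splitting the integral at $|s|=d/(2t)$ gives
\begin{equation}\label{eq:line}
I_{u,e}\le\int_{1<|s|<d/(2t)}|F(u+tse)|\,\frac{ds}{|s|}+O(d^{-3}).
\end{equation}
Now take $u=0$ and use polar coordinates, together with the Cauchy-Schwarz inequality when $i=2$. This gives
\begin{equation}\label{eq:polar}
\int_{S^{m-1}}I_{0,e}^{\,i}\,de\le Ct^{-m}\int_{t<|u|<d}|F|^i\,du+O(d^{-3i})\qquad(i=1,2).
\end{equation}

\begin{lemma}[Lower bound below the transition]\label{lem:A}
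In regime (A), $R^{\rm all}\ge ct^{m/2}e^{-2t}$.
\end{lemma}

\begin{proof}
Let $q\in V_{2d}$ with $\int_Y|q|\,d\lambda=d^{-m}$. Put $\delta:=d^m\int_{Y\setminus B}|q|\,d\lambda$ and $F(u):=q(E(u/d))$. By Lemma~\ref{lem:chart} the discussion above applies with $\sigma=2$. Use Lemma~\ref{lem:cauchy}(1) for $|s|\le1/2$ and Lemma~\ref{lem:cauchy}(2) for $1/2\le|s|\le1$. We obtain
\[
\int_{-1}^1|F(tse)|\,|s|^{m-1}ds\le CI_{0,e}\big(T^{-m/2}e^T+T^2e^{\sqrt3\,T/2}\big)\le CI_{0,e}\,t^{-m/2}e^{2t}.
\]
Integrating over $e$ and using \eqref{eq:polar},
\[
1-\delta\le\int_{|u|\le t}|F|\,du\le Ct^{-m/2}e^{2t}\delta+O(t^{m/2}e^{2t}d^{-3}).
\]
The last term tends to zero. So for large $d$ we have $\delta\ge\delta_0:=ct^{m/2}e^{-2t}$, and therefore
\[
\delta_0\Big|\int_Bq\,d\lambda\Big|\le\int_{Y\setminus B}|q|\,d\lambda\qquad\text{for all }q\in V_{2d}.
\]
By the Hahn-Banach theorem there is a function $h$ on $Y\setminus B$ with $|h|\le1$ and $\int_{Y\setminus B}hq\,d\lambda=\delta_0\int_Bq\,d\lambda$ for all $q\in V_{2d}$. Let $f:=1+\delta_0$ on $B$ and $f:=1-h$ elsewhere. The measures $\lambda$ and $f\lambda$ belong to $\calF(\epsilon)$ and have the same moment matrix. Every estimator therefore has error at least $\delta_0/(2+\delta_0)$ on one of them.
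\end{proof}

For the other two regimes we use the measures $\mu_\pm=f_\pm\lambda\in\calF(\epsilon)$ defined by
\[
f_\pm:=(1\mp\Lambda\theta^2)^{-1}\ \text{ on }B,\qquad f_+:=1,\quad f_-:=0\ \text{ on }Y\setminus B .
\]
Suppose that a monotone estimator has error at most $r=o(1)$ on both. Take $p$ as in \eqref{eq:lower}, with $\int_Yp^2d\lambda=d^{-m}$. Since $f_-\le1$, we have $(1-r)\int p^2(f_+-f_-)\,d\lambda\le2rd^{-m}$. Also $f_+-f_-\ge2\Lambda\theta^2$ on $B$. Put $\Phi_d(u):=p(E(u/d))$, and let $\pi_d$ be the probability measure $\Phi_d(u)^2\calJ(u/d)\,du$ on $\{|u|<\Theta d\}$. Then
\begin{equation}\label{eq:two}
\Lambda\int_{|u|\le t}|u|^2d\pi_d\le(1+o(1))\,rd^2,\qquad\pi_d\{|u|>t\}\le(2+o(1))\,r .
\end{equation}
By Lemma~\ref{lem:chart}, $\Phi_d$ has spectrum in the unit ball, and
\begin{equation}\label{eq:sup}
|\Phi_d(u)|\le C\ \text{ for }|u|\le d,\qquad|\Phi_d(u)|\le Cd^m\ \text{ for all }u\in\R^m .
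\end{equation}
We may thus use \eqref{eq:line} and \eqref{eq:polar} with $F=\Phi_d$ and $\sigma=1$.

\begin{lemma}[Lower bound in the critical window]\label{lem:B}
In regime (B), $R^{\rm mon}\ge(\Lambda\rho_k-o(1))\,t/d^2$.
\end{lemma}

\begin{proof}
Suppose that the error $r=A\Lambda t/d^2$ is achieved along a subsequence, for a constant $A$. We must show that $A\ge\rho_k$.

\medskip\noindent\emph{Step 1: The limit is a Gaussian times a polynomial of degree less than $2k$.} For $u\in\R^m$ with $|u|<1$ put
\[
h(u):=\Phi_d(tu)\,\sinc^{m+5}(|u|)\,e^{-T\sqrt{1-|u|^2}} .
\]
This function is real analytic. Let $h_0$ be its Taylor polynomial of degree $2k-1$ at the origin. By Lemma~\ref{lem:cauchy}(1), $s\mapsto h(se)$ extends holomorphically to $|s|\le1/2$ and is bounded there by $I_{0,e}$. By Cauchy's estimates,
\[
|h(se)-h_0(se)|\le2(2|s|)^{2k}I_{0,e}\qquad(|s|\le1/4).
\]
By \eqref{eq:polar} and \eqref{eq:two}, $\int I_{0,e}^2\,de\le Ct^{1-m}d^{-2}$. So on any fixed ball, the function $v\mapsto t^{m/4}e^T(h-h_0)(v/\sqrt t)$ has squared $\mathscr L^2$ norm at most
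\[
Ct^{m/2}e^{2t}\cdot t^{-2k}\cdot t^{1-m}d^{-2}=t^{2\beta-2k+o(1)} .
\]
This tends to zero because $\beta<k$.

Put $\varphi_d(v):=t^{m/4}\Phi_d(\sqrt t\,v)$, which is bounded in $\mathscr L^2_{\rm loc}$. Locally uniformly in $v$,
\[
t^{m/4}e^Th(v/\sqrt t)=(1+o(1))\,e^{|v|^2/2}\varphi_d(v).
\]
The polynomials $t^{m/4}e^Th_0(v/\sqrt t)$ are therefore bounded in a finite-dimensional space. Along a subsequence, $\varphi_d\to\omega(v)e^{-|v|^2/2}$ in $\mathscr L^2_{\rm loc}$ for a polynomial $\omega$ of degree at most $2k-1$. By \eqref{eq:two} no mass escapes to infinity on this scale. Hence
\[
\int\omega^2e^{-|v|^2}dv=1,\qquad\int|v|^2\omega^2e^{-|v|^2}dv\le A .
\]

\noindent\emph{Step 2: Gauss quadrature.} The mean of $\omega^2$ over the sphere $|v|^2=s$ is a polynomial $S(s)$ of degree at most $2k-1$, nonnegative for $s\ge0$. The Gauss rule with $k$ nodes for the weight $s^\nu e^{-s}$ has positive weights and smallest node $\rho_k$. It is exact for $S$. It does not overestimate the integral of $sS(s)$, because the coefficient of $s^{2k}$ in this polynomial is nonnegative. Therefore
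\[
A\ge\int_0^\infty sS(s)s^\nu e^{-s}ds\Big/\int_0^\infty S(s)s^\nu e^{-s}ds\ge\rho_k .\qedhere
\]
\end{proof}

\begin{lemma}[Lower bound above the transition]\label{lem:C}
In regime (C), $R^{\rm mon}\ge(\Lambda j_\nu^2-o(1))/(bd)^2$ and $R^+\ge(\Lambda\gamma-o(1))/(bd)^2$.
\end{lemma}

\begin{proof}
Suppose that the error $r=A\Lambda/d^2$ is achieved along a subsequence.

\medskip\noindent\emph{Step 1: A band-limited limit.} By \eqref{eq:sup}, $|\Phi_d(u)|\le C(1+|u|)^m$. Each $\Phi_d$ is reproduced by convolution with a fixed function whose Fourier transform is smooth and compactly supported. So the $\Phi_d$ are locally uniformly bounded on $\C^m$. A subsequence converges, locally uniformly and as tempered distributions, to a function $\Phi$ with spectrum in the unit ball. By \eqref{eq:two},
\[
\int\Phi^2du=1,\qquad\int|u|^2\Phi^2du\le A .
\]

\noindent\emph{Step 2: The spectrum of $\Phi$ lies in $\{|\xi|\le b\}$.} If $a=\infty$ there is nothing to prove, so let $a<\infty$. Fix a unit vector $e$ and a number $b_1\in(b,1)$. For $u\perp e$ with $|u|\le d/2$ put
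\[
S_d(u):=d^2\int_{t<|s|<d/2}\Phi_d(u+se)^2ds .
\]
By \eqref{eq:two}, $\int S_d(u)\,du\le C$. By Fatou's lemma, for almost every $u\perp e$ the numbers $S_d(u)$ are bounded along some further subsequence. (If $m=1$, take $u=0$.) Fix such a $u$ and such a subsequence.

By \eqref{eq:line}, $I_{u,e}\le C/d$. Lemma~\ref{lem:cauchy}(2) then gives, for real $|s|\ge1$ and large $d$,
\[
|P_{u,e}(s)|\le CT^2/d\le e^{-TH(b_1)} ,
\]
because $T\sim a\log d$ and $aH(b_1)<1$. On $[-1,1]$ we have $|P_{u,e}|\le C$ by \eqref{eq:sup}. By Lemma~\ref{lem:PL}, $|P_{u,e}|\le Ce^{TU_{b_1}}$ on $\C$. Evaluating at $z/t$ and letting $d\to\infty$ gives
\[
|\Phi(u+ze)|\le Ce^{b_1|\im z|}\qquad(z\in\C).
\]
So on almost every line parallel to $e$, the function $\Phi$ has spectrum in $[-b_1,b_1]$. The spectrum of $\Phi$ therefore lies in the slab $|\langle\xi,e\rangle|\le b_1$. Since $e$ and $b_1>b$ were arbitrary, the claim follows. The minimum of \eqref{eq:quotient} now gives $A\ge j_\nu^2/b^2$.

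\medskip\noindent\emph{Step 3: Nonnegative mollifiers.} Suppose that the estimator is $\hg_{d,\phi}$ with $\phi$ radial and nonnegative. By Lemma~\ref{lem:basic}(2) we may take for $p$ a maximizer in \eqref{eq:estimator} for $\mu_+$, with $\int\phi p\,d\lambda>0$. Since $f_+\ge1$,
\[
\Big(\int\phi p\,d\lambda\Big)^2\ge(1-r)\int\phi^2d\lambda\int_Yp^2d\lambda .
\]
So the $\mathscr L^2$ distance from $p$ to a positive multiple of $\phi$ is $o(1)$ times the norm of $p$. The limit $\Phi$ is then radial and nonnegative, and $A\ge\gamma/b^2$.
\end{proof}

\subsection{Optimal convergence rates}

\begin{theorem}[The best mollifier of a given radius]\label{thm:main}
On the sphere and on the ball of dimension $m\ge1$, the following statements hold as $d\to\infty$ and $t=\epsilon d\to\infty$. Here $\nu=m/2-1$.
\begin{enumerate}
\item If $t\le\log d+\frac\nu2\log\log d$, then
\[
R^{\rm all}\asymp R^{\rm mon}\asymp R^{\rm mol}\asymp R^+\asymp t^{m/2}e^{-2t}.
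\]
\item If $t=\log d+(\frac\nu2+\beta+o(1))\log\log d$, where $k-1<\beta<k$ for an integer $k\ge1$, then
\[
R^{\rm mon}\sim R^{\rm mol}\sim\Lambda\rho_k\,\frac{\log d}{d^2}.
\]
\item If $t/\log d\to a\in(1,\infty]$ and $H(b)=1/a$, then
\[
R^{\rm mon}\sim R^{\rm mol}\sim\frac{\Lambda j_\nu^2}{b^2d^2},\qquad R^+\sim\frac{\Lambda\gamma}{b^2d^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Combine $R^{\rm all}\le R^{\rm mon}\le R^{\rm mol}\le R^+$ with Lemmas~\ref{lem:upper}, \ref{lem:A}, \ref{lem:B} and \ref{lem:C}.
\end{proof}

\begin{remark}
Part $(3)$ says that a mollifier of radius $a(\log d)/d$ can use only the fraction $b$ of the available frequencies. At twice the critical radius this costs a factor $b^{-2}\approx2.4$. Allowing signs gains exactly the factor $\gamma/j_\nu^2$, whatever the value of $a$. On the two-dimensional sphere $j_0^2\approx5.78$, and the steps of the staircase in part $(2)$ are $\rho_1=1$, $\rho_2=2-\sqrt2$, $\rho_3\approx0.416$, and so on. We do not determine the constant in part $(1)$, or the constant in part $(2)$ when $\beta$ is an integer.
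\end{remark}

\begin{remark}
Optimal mollifiers can be computed by linear algebra. The right-hand side of \eqref{eq:rayleigh} bounds the error for every radial $p\in V_{d-1}$. Minimizing it is a generalized eigenvalue problem of size at most $d$ that does not involve $\mu$. The restriction of a minimizer to $B$ attains the asymptotics of $R^{\rm mol}$ in all three regimes.
\end{remark}

\section{Dilates of a fixed mollifier}\label{sec:dilates}

The mollifiers that attain the rate $d^{-2}$ above have two scales: a core of width $1/d$ and a tail of length $(\log d)/d$. We now show that this rate cannot be reached with one scale.

Let $\calZ=\R^n$ with Lebesgue measure, let $X$ be compact, and let $x$ be an interior point of $X$. Call a density on $X$ \emph{admissible} if it is bounded on $X$, and positive and $\mathscr C^2$ near $x$. Two examples are $f_0:=\mathbf 1_X$ and $f_1:=(1+|y-x|^2)\mathbf 1_X$. A \emph{profile} is an even function $\phi$ supported in the unit ball with $\|\phi\|_{\mathscr L^2}=1$. Using the unitary Fourier transform, put
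\[
\phi_\epsilon(y):=\epsilon^{-n/2}\phi\Big(\frac{y-x}\epsilon\Big),\qquad\tau(r):=\int_{|\xi|>r}|\widehat\phi(\xi)|^2d\xi,\qquad e_{d,\epsilon}(f):=\err(\hg_{d,\phi_\epsilon},f\lambda).
\]

\begin{lemma}[Two-sided error bound]\label{lem:dilates}
For all small $\epsilon$ and all $d$, the following statements hold.
\begin{enumerate}
\item For every admissible $f$, $e_{d,\epsilon}(f)\le C(\epsilon^2+\tau(c\epsilon d)+e^{-d})$, where $c$ depends only on $X$.
\item $\epsilon^2\le Ce_{d,\epsilon}(f_1)$ and $\tau(C\epsilon d)\le2e_{d,\epsilon}(f_0)+2e^{-2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Let $f(x)=1$. Since $\phi$ is even, $\int\phi_\epsilon^2g\,d\lambda=1+O(\epsilon^2)$. Let $h$ be the part of $\phi_\epsilon$ with frequencies $|\xi|\le cd$. Then $\|\phi_\epsilon-h\|_{\mathscr L^2}^2=\tau(c\epsilon d)$, and the directional derivatives of $h$ of order $i$ are bounded by $Cd^{n/2}(cd)^i$. If $c$ is small, the Taylor polynomial $q$ of $h$ of degree $d$ at $x$ satisfies $|h-q|\le Ce^{-d}$ on $X$. Insert $q$ in \eqref{eq:split} and use that $g=1+O(\epsilon)$ on the support of $\phi_\epsilon$.

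$(2)$ By \eqref{eq:split}, $\hg_{d,\phi_\epsilon}(f_1\lambda)\le\int\phi_\epsilon^2/f_1\,d\lambda\le1-c\epsilon^2$. This is the first bound.

For the second, let $p$ be the projection of $\phi_\epsilon$ on $V_d\subseteq\mathscr L^2(X)$, so that $e_{d,\epsilon}(f_0)=\int_X(\phi_\epsilon-p)^2d\lambda$. Fix $\rho$ with $\mathscr B(x,3\rho)\subseteq X$, and let $\epsilon<\rho$. Let $\chi$ be the convolution of $\mathbf 1_{\mathscr B(x,2\rho)}$ with $d$ copies of a smooth probability density dilated to have support in $\mathscr B(0,\rho/d)$. Then $0\le\chi\le1$, $\chi=1$ on $\mathscr B(x,\rho)$, $\chi=0$ off $\mathscr B(x,3\rho)$, and $|\partial_j^i\chi|\le(Cd)^i$ for $i\le d$.

Since $\int_Xp^2d\lambda\le1$, expanding $p$ in Legendre polynomials on a cube inside $X$ shows that $|p|\le C^d$ on any fixed bounded subset of $\C^n$. By Cauchy's estimates and the Leibniz rule, $\|\partial_j^d(\chi p)\|_{\mathscr L^2}\le(Cd)^d$ for each $j$. So for a large constant $C'$, the part of $\chi p$ with frequencies $|\xi|>C'd$ has norm at most $e^{-d}$. Since $\phi_\epsilon-\chi p=\chi(\phi_\epsilon-p)$, we conclude that $\tau(C'\epsilon d)^{1/2}\le e_{d,\epsilon}(f_0)^{1/2}+e^{-d}$.
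\end{proof}

\begin{theorem}[Integral test for dilation families]\label{thm:dilates}
For a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ the following statements are equivalent.
\begin{enumerate}
\item $\int_1^\infty ds/\psi(s)<\infty$.
\item There are a nonnegative $\mathscr C^\infty$ profile and radii $\epsilon_d\to0$ such that $e_{d,\epsilon_d}(f)=O(\psi(\log d)^2/d^2)$ for every admissible $f$.
\item There are a profile, possibly signed, and radii $\epsilon_d\to0$ such that this bound holds for $f_0$ and $f_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. Replacing $\psi(s)$ by $\min\{\psi(s),s^2\}$, we may assume $\psi(s)\le s^2$. We use Ingham's construction \cite{Ingham}. Put $a_i:=\alpha/\psi(i)$, with $\alpha>0$ so small that $2\sum_ia_i<1/\sqrt n$. The product $\prod_{i\ge1}\sinc^2(a_i\xi)$ is the characteristic function of a smooth even probability density supported in $[-1/\sqrt n,1/\sqrt n]$. For $|\xi|\ge e/a_k$ it is at most $e^{-2(k-1)}\sinc^2(a_1\xi)$. The normalized $n$-fold tensor power of this density is a profile with $\tau(C\psi(k))\le Ce^{-4k}$. Take $k=\lfloor\log d\rfloor$ and $\epsilon_d=C'\psi(\log d)/d$ with $C'$ large, and apply Lemma~\ref{lem:dilates}(1).

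$(2)\Rightarrow(3)$ is immediate.

$(3)\Rightarrow(1)$. Choose a unit vector $h\in\mathscr L^2(\R^{n-1})$ such that $\phi_1(s):=\int\phi(s,y')h(y')\,dy'$ is not the zero function. If $n=1$, put $\phi_1:=\phi$. Then $|\widehat\phi_1|\le1$, and for $r\ge1$ Jensen's inequality gives
\[
\log\tau(r)\ge\log\Big(\frac1r\int_r^{2r}|\widehat\phi_1|^2d\xi\Big)\ge\frac2r\int_r^{2r}\log|\widehat\phi_1|\,d\xi .
\]
Since $\phi_1$ has compact support, the Paley-Wiener criterion gives $\int\log|\widehat\phi_1(\xi)|\,(1+\xi^2)^{-1}d\xi>-\infty$. Hence
\begin{equation}\label{eq:logint}
\int_1^\infty\log\frac1{\tau(r)}\,\frac{dr}{r^2}<\infty .
\end{equation}
Lemma~\ref{lem:dilates}(2) with $d=\lfloor e^i\rfloor$ gives $\tau(C\psi(i))\le C\psi(i)^2e^{-2i}$ for large integers $i$, with $C\ge1$. Let $\mathcal I$ be the set of sufficiently large $i$ with $\psi(i)\le i^2$. For $i\in\mathcal I$ we have $\tau(C\psi(i))\le e^{-i}$. Thus $\log(1/\tau(r))$ is at least the number of $i\in\mathcal I$ with $C\psi(i)\le r$. By \eqref{eq:logint}, $\sum_{i\in\mathcal I}1/\psi(i)<\infty$. For the other large $i$ we have $1/\psi(i)<i^{-2}$, so $(1)$ holds.
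\end{proof}

\begin{example}
For Lasserre's cube \cite{Lasserre} we have $\tau(r)\asymp1/r$ as $r\to\infty$. By Lemma~\ref{lem:dilates} its best rate is exactly $d^{-2/3}$, attained at $\epsilon\asymp d^{-1/3}$. The bump $\exp(-1/(1-|y|^2))$ of \cite[Example 1]{BHV} is in the Gevrey class of order two, so $\tau(r)\le Ce^{-c\sqrt r}$ and it achieves $O((\log d)^4/d^2)$. By Theorem~\ref{thm:dilates}, some profile achieves
\[
O\big((\log d)^2(\log\log d)^{2+\eta}/d^2\big)
\]
if and only if $\eta>0$.
\end{example}

\appendix

\section{Entire functions that are small outside an interval}\label{sec:entire}

Throughout, $z=s+i\eta$ and square roots take their principal values. An entire function $P$ of exponential type at most $T$ that is bounded on $\R$ satisfies $|P(z)|\le e^{T|\eta|}\sup_\R|P|$; see \cite[Chapter 6]{Boas}.

\begin{lemma}\label{lem:cauchy}
Let $T\ge1$. Let $P$ be entire of type at most $T$ and integrable on $\R$, and put $I:=\int_{|s|>1}|P(s)|\,ds$. Then, with an absolute constant $C$:
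\begin{enumerate}
\item $|P(z)e^{-T\sqrt{1-z^2}}|\le I$ for $|z|\le1/2$.
\item $|P(s)|\le CT^2I\,e^{T\sqrt{\max\{1-s^2,0\}}}$ for $s\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h(z):=P(z)e^{-T\sqrt{1-z^2}}$ is holomorphic off $\Sigma:=\{s\in\R:|s|\ge1\}$, and its two boundary values on $\Sigma$ have modulus $|P|$. We have $\re\sqrt{1-z^2}\ge|\eta|$. Also $P(z)e^{-T|\eta|}\to0$ as $z\to\infty$, because $P$ is the Fourier transform of a bounded function supported in $[-T,T]$. So $h$ vanishes at infinity, and Cauchy's formula gives
\[
|h(z)|\le\frac{I}{\pi\operatorname{dist}(z,\Sigma)} .
\]
This proves $(1)$. It also shows that $\log|P(z)|\le\log(I/|\eta|)+T\re\sqrt{1-z^2}$. Average this over the circle of radius $T^{-2}$ around a real point. On that circle $\re\sqrt{1-z^2}$ differs from its central value by $O(1/T)$, and $(2)$ follows by subharmonicity.
\end{proof}

For $0<b<1$ define
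\begin{equation}\label{eq:U}
U_b(z):=\im\int_0^z\sqrt{\frac{b^2-\zeta^2}{1-\zeta^2}}\,d\zeta\quad(\eta\ge0),\qquad U_b(\bar z):=U_b(z).
\end{equation}
The integral is a Schwarz-Christoffel map of the kind used in Chebyshev approximation; see \cite{EY}. In the upper half-plane the integrand is holomorphic, equals $\partial_\eta U_b+i\,\partial_sU_b$, and is $1+O(\zeta^{-2})$ at infinity. Its boundary values are positive for $|s|<b$ and for $|s|>1$. They are purely imaginary for $b<|s|<1$, with negative imaginary part on $(b,1)$. Consequently:
\begin{itemize}
\item $U_b$ is even, uniformly continuous and subharmonic on $\C$, and harmonic off $[-b,b]\cup\Sigma$.
\item $U_b=0$ on $[-b,b]$, $U_b=-H(b)$ on $\Sigma$, and $U_b\le0$ on $\R$.
\item $U_b(z)-|\eta|$ is bounded, hence nonpositive, and $U_b(z)=(b+o(1))|\eta|$ as $z\to0$.
\end{itemize}

\begin{lemma}\label{lem:PL}
Let $P$ be entire of type at most $T$, with $|P|\le1$ on $[-1,1]$ and $|P|\le e^{-TH(b)}$ on $\Sigma$. Then $|P|\le e^{TU_b}$ on $\C$.
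\end{lemma}

\begin{proof}
The function $\log|P|-TU_b$ is bounded above. It is subharmonic off $[-b,b]\cup\Sigma$ and nonpositive on this set. By the Phragm\'en-Lindel\"of principle it is nonpositive everywhere.
\end{proof}

The last lemma is a converse: every bounded function of type less than $b$ is a local limit of functions that obey this bound up to a polynomial factor.

\begin{lemma}\label{lem:dbar}
Let $0<b_0<b_1<1$, and let $\Psi$ be entire with $|\Psi(z)|\le e^{b_0|\eta|}$. There is $c>0$ such that for all large $T$ some entire function $Q$ satisfies
\[
|Q(z)|\le2(1+|z|^2)e^{TU_{b_1}(z)}\ \text{ on }\C,\qquad|Q(s)-\Psi(Ts)e^{-Ts^2}|\le e^{-cT}\ \text{ on }[-1,1].
\]
\end{lemma}

\begin{proof}
Write $U:=U_{b_1}$. Choose $\delta>0$ such that $U(z)\ge b_0|\eta|+2\eta^2$ for $|z|\le2\delta$. On this disc the function $F(z):=\Psi(Tz)e^{-Tz^2}$ satisfies $|F|\le e^{T(U-|z|^2)}$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in this disc and equal to $1$ for $|z|\le\delta$. Then $|F\bar\partial\chi|\le Ce^{T(U-\delta^2)}$.

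By H\"ormander's theorem \cite[Theorem 4.4.2]{Hormander} for the subharmonic weight $2TU$, the equation $\bar\partial v=F\bar\partial\chi$ has a solution with
\[
\int_\C|v|^2e^{-2TU}(1+|z|^2)^{-2}\le\int_\C|F\bar\partial\chi|^2e^{-2TU}\le Ce^{-2T\delta^2}.
\]
Fix a radius so small that $U$ oscillates by at most $\delta^2/3$ on every disc $D$ of that radius. At the center $z$ of such a disc, the Cauchy-Pompeiu formula gives $|v(z)|\le C(\|v\|_{\mathscr L^2(D)}+\sup_D|\bar\partial v|)$. Hence, for large $T$,
\[
|v(z)|\le(1+|z|^2)e^{T(U(z)-\delta^2/2)}\qquad(z\in\C).
\]
The function $Q:=\chi F-v$ is entire and satisfies the first bound. On $[-1,1]$ we have $U\le0$ and $(1-\chi)|F|\le e^{-T\delta^2}$, which gives the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHV} L.~Bentancur, D.~Henrion and M.~Velasco. Mollified Christoffel-Darboux kernels and density recovery on varieties. arXiv:2603.09462, 2026.

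\bibitem{Boas} R.~P.~Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Dolph} C.~L.~Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE}, 34:335--348, 1946.

\bibitem{EY} A.~Eremenko and P.~Yuditskii. Comb functions. \emph{Contemp. Math.}, 578:99--118, 2012.

\bibitem{Eynard} B.~Eynard. Universal distribution of random matrix eigenvalues near the ``birth of a cut'' transition. \emph{J. Stat. Mech.}, P07005, 2006.

\bibitem{Fuchs} W.~H.~J.~Fuchs. On the eigenvalues of an integral equation arising in the theory of band-limited signals. \emph{J. Math. Anal. Appl.}, 9:317--330, 1964.

\bibitem{GKV} S.~Gribling, E.~de~Klerk and J.~C.~Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.

\bibitem{Hormander} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. Third edition, North-Holland, 1990.

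\bibitem{Huang} X.~Huang. Polynomial spaces are locally Paley-Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.

\bibitem{Ingham} A.~E.~Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.}, 9:29--32, 1934.

\bibitem{KMS} M.~Kac, W.~L.~Murdock and G.~Szeg\H{o}. On the eigen-values of certain Hermitian forms. \emph{J. Rational Mech. Anal.}, 2:767--800, 1953.

\bibitem{Korovkin} P.~P.~Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

\bibitem{KL} A.~Kro\'o and D.~S.~Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. \emph{Canad. J. Math.}, 65:600--620, 2013.

\bibitem{Lasserre} J.-B.~Lasserre. A modified Christoffel function and its asymptotic properties. \emph{J. Approx. Theory}, 295, 2023. arXiv:2301.11072.

\bibitem{LPP} J.-B.~Lasserre, E.~Pauwels and M.~Putinar. \emph{The Christoffel-Darboux Kernel for Data Analysis}. Cambridge University Press, 2022.

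\bibitem{NS} D.~J.~Newman and H.~S.~Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, pages 208--219. Birkh\"auser, 1964.

\bibitem{Slepian64} D.~Slepian. Prolate spheroidal wave functions, Fourier analysis and uncertainty IV. \emph{Bell System Tech. J.}, 43:3009--3057, 1964.

\bibitem{Slepian65} D.~Slepian. Some asymptotic expansions for prolate spheroidal wave functions. \emph{J. Math. and Phys.}, 44:99--140, 1965.

\end{thebibliography}

\end{document}
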